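\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Ce}{C_{\mathrm{eff}}}
\newcommand{\Comm}{\mathrm{Comm}}
\newcommand{\negl}{\mathrm{negl}}

\title{Feature-Distributed Softmax Regression\\ with Near-Optimal Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the features of a data set are divided among $q$ workers, a binary linear classifier can be trained with one scalar per worker per gradient. With $C$ classes, the same approach needs $C$ scalars. In this paper, we determine how much of this factor is necessary for $L_2$-regularized softmax regression. We consider $N$ instances of norm at most one, at most $C\le N$ classes, and regularization $1/\kappa$ with $2\le q\le\kappa\le N$. For $\kappa$ above and accuracy $\epsilon$ below absolute constants, the worst-case number of bits that the workers must exchange with a coordinator is, up to logarithmic factors,
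\[
q\cdot\min\Big\{N,\frac{\kappa}{\epsilon}\Big\}\cdot
\min\Big\{C,\ \sqrt{\kappa/q}+\min\big\{\rho,(\kappa\rho)^{1/3},(\kappa^2\rho)^{1/4}\big\}\Big\},
\qquad \rho=\frac{\kappa}{N\epsilon}.
\]
The upper bound is attained by a new method, called FD-Softmax. The lower bound holds for all randomized interactive protocols in this model. Hence, at moderate accuracy, classes beyond the first $\sqrt{\kappa/q}$ are essentially free. At inverse-polynomial accuracy, the full factor $C$ can be unavoidable.
\end{abstract}

\section{Introduction}

Linear classifiers for text, recommendation and biological data often have millions of features, and they are commonly trained on a cluster. The training matrix can be partitioned by instances or by features. Zhang, Zhao, Gao and Li~\cite{fdsvrg} argued for the second choice when the features outnumber the instances. In their method, FD-SVRG, each of $q$ Workers computes its part of an inner product and a Coordinator adds the parts. A gradient therefore costs $2q$ scalars, whatever the dimensionality.

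That work treats two classes and remarks that its techniques can be adapted to more. The direct adaptation adds up one score for every class, so a gradient costs $2qC$ scalars. Many high-dimensional tasks have tens of thousands of classes. One gradient can then cost more than sending the instance itself.

It is natural to ask whether the factor $C$ is necessary. There is a reason for hope: a single class drawn from the softmax distribution gives an unbiased gradient with bounded variance. There is also an obstacle: the class with the largest total score may look ordinary to every individual Worker, so drawing that one class requires a distributed search.

In this paper, we answer the question up to logarithmic factors. We assume instances of norm at most one and a regularization hyper-parameter $\lambda=1/\kappa$ with $q\le\kappa\le N$; Theorem~\ref{thm:main} lists all conditions. The contributions are as follows:
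\begin{itemize}
\item We propose FD-Softmax, whose communication cost replaces $C$ by an explicit \emph{effective number of classes}. The cost does not depend on the dimensionality.
\item For accuracy $\epsilon\ge\sqrt{q\kappa}/N$, FD-Softmax communicates $\tilde O(\sqrt{q\kappa})$ bits per step in expectation, summed over all Workers. The average traffic per Worker in this bound decreases as Workers are added.
\item We prove a matching lower bound on the total number of bits. It places no restriction on the form of the messages, the number of rounds or the local computation.
\item For two classes, variance reduction makes the cost polylogarithmic in $1/\epsilon$ as soon as $\epsilon\le\kappa/N$. For many classes, we show that this plateau ends. The optimal cost then grows as $\epsilon^{-1}$, $\epsilon^{-1/3}$ and $\epsilon^{-1/4}$ in turn, until it reaches the cost of sending every score.
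\end{itemize}

The results concern worst-case communication. We do not reduce the local computation, and we report no experiments.

\section{Problem Formulation}

We study the problem
\begin{equation}\label{eq:f}
\min_{W\in\R^{C\times d}} f(W)=\frac1N\sum_{i=1}^N\varphi(Wx_i,y_i)+\frac\lambda2\|W\|^2,
\qquad \varphi(z,y)=\ln\sum_{c=1}^Ce^{z_c}-z_y ,
\end{equation}
where $\|x_i\|\le1$ and $y_i\in\{1,\dots,C\}$. Unmarked norms are Euclidean or Frobenius. Let $W^*$ be the minimizer, $\kappa=1/\lambda$, and $\e_c$ the $c$th basis vector. The softmax distribution is $p(z)_c=e^{z_c}/\sum_{c'}e^{z_{c'}}$. The loss is convex and $\frac12$-smooth in $z$, with gradient $p(z)-\e_y$.

The features are partitioned as $x_i=(x_i^{(1)},\dots,x_i^{(q)})$. Worker $l$ holds $x_i^{(l)}$ for all $i$ and must output the corresponding block $\hat W^{(l)}$ of the solution. All machines know the labels and share a source of randomness. Each Worker has a private link to a Coordinator, which holds no features and decides whom to contact next. Messages on a link are self-delimiting and alternate in direction. A Worker observes only the bits on its own link, and all bits on all links are counted.

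A protocol \emph{succeeds} if $f(\hat W)-f(W^*)\le\epsilon$. Let $\Comm$ be the least worst-case number of bits with which a protocol succeeds with probability $9/10$ on every data set having $N$ instances and \emph{at most} $C$ classes. The dimensionality and the partition are arbitrary. Define
\[
T=\min\Big\{N,\frac\kappa\epsilon\Big\},\qquad
\rho=\frac{\kappa}{N\epsilon},\qquad
\psi=\min\big\{\rho,(\kappa\rho)^{1/3},(\kappa^2\rho)^{1/4}\big\},\qquad
\Ce=\min\big\{C,\sqrt{\kappa/q}+\psi\big\}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $\kappa_0,\epsilon_0>0$ such that, if $2\le q\le\kappa\le N$, $2\le C\le N$, $\kappa\ge\kappa_0$ and $0<\epsilon\le\epsilon_0$, then
\[
\Omega\Big(\frac{q\,T\,\Ce}{\ln^{3/2}(2C)}\Big)\ \le\ \Comm\ \le\ O\Big(q\,T\,\Ce\,\ln^4\frac N\epsilon\Big).
\]
\end{theorem}

These conditions are assumed throughout, and all implied constants are absolute. Table~\ref{tab} spells out the regimes. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

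\begin{table}[h]
\centering
\caption{Up to logarithmic factors, $\Comm$ is the minimum of $qTC$ and the entry below.}\label{tab}
\medskip
\begin{tabular}{cc}
\toprule
Accuracy & Bits\\
\midrule
$\epsilon\ge\kappa/N$ & $\sqrt q\,\kappa^{3/2}/\epsilon$\\
$\sqrt{q\kappa}/N\le\epsilon\le\kappa/N$ & $N\sqrt{q\kappa}$\\
$\sqrt{\kappa}/N\le\epsilon\le\sqrt{q\kappa}/N$ & $q\kappa/\epsilon$\\
$1/(\kappa N)\le\epsilon\le\sqrt\kappa/N$ & $q(N\kappa)^{2/3}/\epsilon^{1/3}$\\
$\epsilon\le1/(\kappa N)$ & $q(N\kappa)^{3/4}/\epsilon^{1/4}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Three lines of work are relevant. To our knowledge, none of them determines how communication depends on the number of classes under a feature partition.

\subsection{Feature-Distributed Learning}

FD-SVRG~\cite{fdsvrg} exchanges partial scores. DUAL-LOCO~\cite{loco} exchanges random projections of the features, and Compressed-VFL~\cite{cvfl} compresses the outputs of local models. FD-Softmax sends both a few features and compressed scores.

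The compression is a standard random-sign sketch~\cite{ams,ccf}. Used alone, it would cost about $q\kappa$ scalars per step in our analysis. Removing the leading principal components first reduces this to $\sqrt{q\kappa}$. The idea of balancing deflation against sketching is familiar from Hutch++~\cite{hutch}.

\subsection{Softmax with Many Classes}

Gopal and Yang~\cite{gopal} parallelize over classes, which requires each machine to see whole instances. Sampled softmax~\cite{bengio,rawat} evaluates a few classes drawn from a proposal distribution. SVD-softmax~\cite{shim} uses low-rank scores to choose which classes to evaluate exactly. We borrow both ideas, although they were designed to save computation. For optimization we use dual-free SDCA and its potential function~\cite{sdca}, with the weighted averaging of~\cite{stich}.

\subsection{Communication Lower Bounds}

Chen, Luo and Zhang~\cite{chen} bound the number of rounds under a feature partition, for algorithms that satisfy a span assumption. The bit complexity of feature-distributed sparse regression is studied in~\cite{fdlasso}, and that of instance-distributed problems in~\cite{acharya,ghadiri}.

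Our search bound rests on the hide-and-seek problem of Shamir~\cite{shamir}, the distributed data processing inequality of Braverman et al.~\cite{bgmnw}, and the disjointness argument of Bar-Yossef et al.~\cite{bjks}. We derive the special cases that we need. The new ingredient is Lemma~\ref{lem:embed}, which forces any approximate minimizer of~\eqref{eq:f} to solve $\Omega(T)$ such problems.

\section{Feature-Distributed Softmax Regression}\label{sec:upper}

\subsection{Framework}

Let $\Lambda=\ln(N/\epsilon)$ and $\xi=(\epsilon/N)^A$, where $A$ is a large absolute constant. We write $[v]$ for $v$ with every entry rounded toward zero to a multiple of $\xi$. A quantity is \emph{negligible}, written $\negl$, if its size is at most $\xi(N/\epsilon)^{O(1)}$ with an exponent independent of $A$. A \emph{word} consists of $O(\Lambda)$ bits.

Every iterate has the form
\begin{equation}\label{eq:rep}
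W=\sum_{j=1}^N\gamma_jx_j^\top,\qquad \sum_{j=1}^N\|\gamma_j\|_1\le9\kappa ,
\end{equation}
where all machines know the vectors $\gamma_j\in\R^C$. Thus Worker $l$ can form $W^{(l)}$. By~\eqref{eq:rep}, each number transmitted below fits in a word.

FD-Softmax has three modes. If $C\le\sqrt{\kappa/q}+\psi$, it uses the \emph{exact mode}, in which all scores are sent. Otherwise it uses the following parameters:
\begin{center}
\begin{tabular}{lcccc}
\toprule
Mode & Condition & Samples $m$ & Rank $r$ & Squared tolerance $\tau^2$\\
\midrule
sparse & $\rho\le\sqrt\kappa$ & $\lceil200\rho\rceil$ & $\lceil\sqrt{q\kappa}\rceil$ & $1$\\
dense & $\rho>\sqrt\kappa$ & $\lceil25\psi\rceil$ & $qm$ & $\min\{\kappa,\kappa^2/m\}/m^2$\\
\bottomrule
\end{tabular}
\end{center}
In the sparse mode, $\psi=\rho$. In the dense mode, $\psi=\min\{(\kappa\rho)^{1/3},(\kappa^2\rho)^{1/4}\}\ge\sqrt\kappa$, so $\tau\le1$.

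\paragraph{Moving the principal components.}
Worker $l$ computes $\Sigma_l=\frac1N\sum_ix_i^{(l)}x_i^{(l)\top}$. Let the columns of $V_l$ be orthonormal eigenvectors for its eigenvalues above $1/r$. The traces of the $\Sigma_l$ sum to at most one, so there are at most $r$ such columns in total. The \emph{head} of instance $i$ is
\[
h_i=\big[(V_1^\top x_i^{(1)},\dots,V_q^\top x_i^{(q)})\big].
\]
The Coordinator receives the head of every sampled instance and keeps $U=\sum_j\gamma_jh_j^\top$. Up to a negligible error, $U=(W^{(1)}V_1,\dots,W^{(q)}V_q)$. For the current instance $i$, put
\[
a_0=[Uh_i],\qquad a_l=\big[W^{(l)}(I-V_lV_l^\top)x_i^{(l)}\big],\qquad z=\sum_{l=0}^qa_l .
\]
Then $z=Wx_i+\negl$. The Coordinator can \emph{query} any one entry $z_c$ with $O(q)$ words.

\paragraph{Public scores.}
In the dense mode, the Coordinator collects all $N$ heads at the start. Let $V_0$ contain orthonormal eigenvectors of $\frac1N\sum_ih_ih_i^\top$ for the eigenvalues above $1/m$. There are at most $m$ of them. The Coordinator sends $\tilde h_i=[V_0^\top h_i]$ to every Worker, for all $i$. Afterwards, every machine can compute
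\[
\tilde z=\sum_j\gamma_j\langle\tilde h_j,\tilde h_i\rangle .
\]

In this mode, let $S$ contain the $\min\{m,C\}$ classes with the largest values of $\sum_j|\gamma_{jc}|$. In the sparse mode, let $S=\emptyset$. A bar over a vector or matrix means that its rows in $S$ are set to zero. Row $c$ of $W$ has norm at most $\sum_j|\gamma_{jc}|$, so~\eqref{eq:rep} gives
\begin{equation}\label{eq:tail}
\|\bar W\|^2\le81\kappa^2/m\qquad\text{in the dense mode.}
\end{equation}

\subsection{Learning Algorithm}

FD-Softmax starts from $W=0$. In each step, the machines draw a common uniform index $i$ and agree on an estimate $\hat p$ of $p(Wx_i)$. In the exact mode, the Coordinator collects and broadcasts $z=\sum_l[W^{(l)}x_i^{(l)}]$, and $\hat p=p(z)$. In the other modes, $\hat p$ is obtained as follows.

\begin{enumerate}
\item \textbf{Sketch.} The Coordinator queries the classes in $S$. Worker $l$ sends the integer
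\[
b_l=1+\big\lfloor32(A+2)\,q\Lambda\|\bar a_l\|^2/\tau^2\big\rfloor
\]
and the numbers $\langle\chi_{lj},\bar a_l\rangle$ for $j\le b_l$. The $\chi_{lj}\in\{\pm1\}^C$ are fresh, independent, uniform shared vectors. The Coordinator sets $\hat z_c=z_c$ on $S$. Outside $S$, it uses the entries of
\[
a_0+\sum_{l=1}^q\frac1{b_l}\sum_{j\le b_l}\langle\chi_{lj},\bar a_l\rangle\chi_{lj}.
\]

\item \textbf{Publish.} In the sparse mode, set $z^\circ=\hat z$ and send nothing. In the dense mode, the Coordinator broadcasts $(c,[\hat z_c])$ for every $c$ with $|\hat z_c-\tilde z_c|>\tau/2$. All machines overwrite these entries of $\tilde z$ and call the result $z^\circ$.

\item \textbf{Sample.} Let $\pi=p(z^\circ)$, and let $\delta_c$ be $z_c-z_c^\circ$ clipped to $[-\tau,\tau]$. The Coordinator draws $c\sim\pi$, queries $z_c$ and accepts with probability $e^{\delta_c-\tau}$. It repeats this until a class $c$ is accepted.

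In the sparse mode, it broadcasts $c$, and the estimate is $\e_c$. In the dense mode, it also draws an independent $c'\sim\pi$, queries it, and broadcasts $(c,c',z_c,z_{c'})$. The estimate is then
\begin{equation}\label{eq:est}
\pi+\big(1-e^{\delta_{c'}-\delta_c}\big)\e_c .
\end{equation}
The vector $\hat p$ is the average of $m$ independent estimates.
\end{enumerate}

Put $\hat g=\hat p-\e_{y_i}$. If $\rho\le1$, the machines take the stochastic gradient step
\begin{equation}\label{eq:sgd}
W\leftarrow(1-\eta\lambda)W-\eta\hat gx_i^\top,\qquad\eta=10^{-5}\epsilon .
\end{equation}
If $\rho>1$, they keep vectors $\alpha_j$, initially zero, and take the variance-reduced step
\begin{equation}\label{eq:vr}
W\leftarrow W-\eta(\hat g-\alpha_i)x_i^\top,\qquad
\alpha_i\leftarrow\alpha_i+\tfrac14(\hat g-\alpha_i),\qquad\eta=\frac{\kappa}{4N}.
\end{equation}
The latter maintains $W=-\frac\kappa N\sum_j\alpha_jx_j^\top$.

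Since $|1-e^{\delta_{c'}-\delta_c}|\le e^{2\tau}-1\le7\tau$, we always have $\|\hat g\|_1\le9$. Both updates therefore preserve~\eqref{eq:rep}. After $M$ steps, the output $\hat W$ is the average of the iterates $W_0,\dots,W_{M-1}$ with weights proportional to $(1-\eta\lambda)^{-t}$.

\subsection{Convergence Analysis}

\begin{lemma}\label{lem:est}
Given the past and the index $i$, the bias $\|\E\hat p-p(Wx_i)\|$ is negligible, and $\E\|\hat p-p(Wx_i)\|^2\le1/(100\rho)$. Outside the exact mode, $\|\hat z-z\|_\infty\le\tau/4$ with probability at least $1-\xi$.
\end{lemma}

\begin{proof}
The exact mode has only rounding error, so consider the other two. For $c\notin S$,
\[
\hat z_c-z_c=\sum_{l=1}^q\frac1{b_l}\sum_{j\le b_l}\sum_{c'\ne c}\chi_{ljc}\,\chi_{ljc'}\,\bar a_{lc'} .
\]
The products $\chi_{ljc}\chi_{ljc'}$ are independent signs. Their squared coefficients sum to at most $\sum_l\|\bar a_l\|^2/b_l\le\tau^2/(32(A+2)\Lambda)$. By Hoeffding's inequality, $\|\hat z-z\|_\infty>\tau/4$ has probability at most $2Ce^{-(A+2)\Lambda}\le\xi$. Outside this event, $\|z^\circ-z\|_\infty\le\tau$, and so $z^\circ+\delta=z$.

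Now condition on $z^\circ$. The accepted class has law $p'=p(z^\circ+\delta)$. In the sparse mode, $\hat p$ thus has mean $p'$ and variance at most $1/m\le1/(200\rho)$.

In the dense mode, we use the identity
\[
p'_c\,\pi_{c'}\,e^{\delta_{c'}-\delta_c}=\pi_c\,p'_{c'} .
\]
It shows that $\E[e^{\delta_{c'}-\delta_c}\e_c]=\pi$, so~\eqref{eq:est} also has mean $p'$. The variance of $\hat p$ is at most
\[
\frac{49\tau^2}{m}=49\min\Big\{\frac{\kappa}{m^3},\frac{\kappa^2}{m^4}\Big\}\le\frac{49}{25^3\rho}\le\frac1{200\rho}.
\]
Finally, $p'=p(z)=p(Wx_i)+\negl$ except with probability $\xi$. This adds only negligible terms to the bias and the mean squared error.
\end{proof}

\begin{theorem}\label{thm:conv}
For a suitable $M=O(T\Lambda)$, FD-Softmax satisfies $\E f(\hat W)-f(W^*)\le\epsilon/20$. Moreover, $\E\|W_t\|^2=O(\kappa\Lambda)$ for every $t$.
\end{theorem}

\begin{proof}
Let $\Delta=f(W)-f(W^*)$ and $\alpha_j^*=p(W^*x_j)-\e_{y_j}$. Strong convexity of $f$ and $\frac12$-smoothness of $\varphi$ give, respectively,
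\begin{equation}\label{eq:basic}
\langle\nabla f(W),W-W^*\rangle\ge\Delta+\frac\lambda2\|W-W^*\|^2,\qquad
\frac1N\sum_j\|p(Wx_j)-p(W^*x_j)\|^2\le\Delta .
\end{equation}
Both updates have the form $W\leftarrow W-\eta G$. By Lemma~\ref{lem:est}, $\E G=\nabla f(W)+\negl$. Also, $\|W-W^*\|\le11\kappa$ by~\eqref{eq:rep} and $W^*=-\frac\kappa N\sum_j\alpha_j^*x_j^\top$. Hence the next iterate $W^+$ satisfies
\begin{equation}\label{eq:dist}
\E\|W^+-W^*\|^2\le(1-\eta\lambda)\|W-W^*\|^2-2\eta\Delta+\eta^2\E\|G\|^2+\eta\cdot\negl .
\end{equation}

For update~\eqref{eq:sgd}, we have $\|G\|\le18$, and we take $\Psi=\|W-W^*\|^2$. For update~\eqref{eq:vr}, we have $\|G\|\le\|\hat g-\alpha_i\|$, and we take
\[
\Psi=\|W-W^*\|^2+8\eta^2\sum_j\|\alpha_j-\alpha_j^*\|^2 .
\]
In one step, the second term changes by
\[
2\eta^2\|\hat g-\alpha_i^*\|^2-2\eta^2\|\alpha_i-\alpha_i^*\|^2-\tfrac32\eta^2\|\hat g-\alpha_i\|^2 .
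\]
The last summand absorbs $\eta^2\|G\|^2$ in~\eqref{eq:dist}. In expectation, the middle one removes a fraction $1/(4N)=\eta\lambda$ of the second term of $\Psi$. By Lemma~\ref{lem:est} and~\eqref{eq:basic}, the first has expectation at most
\[
4\eta^2\Big(\Delta+\frac1{100\rho}\Big)\le\eta\Delta+\frac{\eta\epsilon}{100}.
\]
Thus, for both updates,
\begin{equation}\label{eq:rec}
\E\Psi_{t+1}\le(1-\eta\lambda)\E\Psi_t-\eta\,\E\Delta_t+\eta\epsilon/40 .
\end{equation}

From $f(W^*)\le f(0)=\ln C$ we get $\|W^*\|^2\le2\kappa\ln C$, and so $\Psi_0\le2\kappa\ln C+\kappa$. Inequality~\eqref{eq:rec} gives $\E\Psi_t\le\Psi_0+\kappa\epsilon/40$, which proves the norm bound.

Multiply~\eqref{eq:rec} by $(1-\eta\lambda)^{-t-1}$, sum over $t<M$, and use convexity. We obtain
\[
\E f(\hat W)-f(W^*)\le\epsilon/40+(1-\eta\lambda)^M\Psi_0/\eta .
\]
Since $1/(\eta\lambda)=O(T)$, the result follows.
\end{proof}

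\subsection{Complexity Analysis}

We now prove the upper bound of Theorem~\ref{thm:main}. A step of the exact mode costs $O(qC)=O(q\Ce)$ words.

In the other modes, $i$ is independent of $W$ and $S$. The eigenvalues of $\Sigma_l$ outside the span of $V_l$ are at most $1/r$. Averaging over $i$ therefore gives
\begin{equation}\label{eq:energy}
\E_i\sum_{l=1}^q\|\bar a_l\|^2\le\|\bar W\|^2/r .
\end{equation}
A proposed class is accepted with probability at least $e^{-2}$. So the expected number of words spent on the head, the sketch and the samples is
\begin{equation}\label{eq:cost}
O\Big(r+qm+\frac{q\Lambda\,\E\|\bar W\|^2}{r\tau^2}\Big).
\end{equation}
In the sparse mode, Theorem~\ref{thm:conv} and $q\le\kappa$ bound this by $O(\Lambda^2\sqrt{q\kappa}+q\rho)=O(\Lambda^2q\Ce)$.

In the dense mode, Theorem~\ref{thm:conv} and~\eqref{eq:tail} give $\E\|\bar W\|^2=O(\Lambda\tau^2m^2)$. Hence~\eqref{eq:cost} is $O(\Lambda^2qm)$. It remains to count the published entries. We have
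\[
z-\tilde z=U(I-V_0V_0^\top)h_i+\sum_{l=1}^qa_l+\negl .
\]
The choice of $V_0$, the Cauchy--Schwarz inequality and~\eqref{eq:energy} yield
\[
\E_i\sum_{c\notin S}(z_c-\tilde z_c)^2\le\frac{3\|\bar U\|^2}m+\frac{3q\|\bar W\|^2}{r}+\negl\le\frac{6\|\bar W\|^2}{m}+\negl .
\]
Except with probability $\xi$, every published class satisfies $|z_c-\tilde z_c|>\tau/4$. The expected number of published classes is therefore $O(m+\E\|\bar W\|^2/(m\tau^2))=O(\Lambda m)$, and each costs $O(q)$ words. The initial exchange of heads costs $O(qNm)$ words, and $T=N$ in this mode.

In every mode, the $M=O(T\Lambda)$ steps thus use $O(qT\Ce\Lambda^4)$ bits in expectation. Stop the protocol before it exceeds twenty times this bound. By Markov's inequality, stopping early and returning an inaccurate solution each have probability at most $1/20$. This proves the upper bound.\qed

\section{Lower Bounds}\label{sec:lower}

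The two terms in $\Ce$ have different causes. The term $\psi$ is the cost of delivering accurate class probabilities to the Workers. The term $\sqrt{\kappa/q}$ is the cost of finding the dominant class. Both bounds use one family of data sets.

\subsection{Hard Data Sets}

In this section, $m$ denotes the number of classes in the hard data set, where $2\le m\le\min\{C,N/2\}$. Fix $\mu=10^{-4}$ and $\sigma=1/200$. Let $A_1$ be a large absolute constant, take $\epsilon_0=1/A_1$, and set
\[
\omega=\frac{\lceil A_1\epsilon N/\kappa\rceil}{N},\qquad
n=\Big\lfloor\frac\mu\omega\Big\rfloor,\qquad
\theta=\frac{\kappa\omega}2 .
\]
Then $\omega\le2/\kappa$ and $\theta\le1$. For large $\kappa_0$, we have $n\ge\mu/(2\omega)\ge\mu\kappa/4$ and $n=\Theta(T)$.

If $x$ and $-x$ carry the same label, the label terms in their losses cancel. What remains is the convex function
\[
\Phi(z)=\ln\sum_ce^{z_c}+\ln\sum_ce^{-z_c},\qquad\nabla\Phi(z)=p(z)-p(-z).
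\]
Let $g(z)$ be the solution of $g=\nabla\Phi(z-\theta g)$. It exists and is unique, because $z-\theta g$ is the proximal point of $\theta\Phi$ at $z$. It satisfies $\mathbf1^\top g=0$, $\|g\|_\infty\le1$ and $\|g\|_1\le2$.

A \emph{score law} is a distribution of matrices $u\in[-s,s]^{k\times m}$, with $k\le q$, that is invariant under row permutations and column permutations. We write $z\in\R^m$ for the sum of the rows of $u$, and $g=g(z)$.

\begin{lemma}\label{lem:embed}
Suppose that a score law satisfies
\begin{equation}\label{eq:cond}
\mu\,\E|\langle g,z\rangle|+\frac{s^2k^2m^2}{\sigma^2\kappa}\le\frac{t_0}{12},
\qquad\text{where } t_0=\min\{\ln m,\ sk\sqrt m\}.
\end{equation}
Let $u_1,\dots,u_n$ be independent draws, and give row $l$ of each to Worker $l$. Without communication, the Workers can build a data set with $N$ instances and $m$ classes that has the following property. From the output of any protocol, each Worker $l\ge2$ can compute vectors $\hat g_{jl}$ such that
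\begin{equation}\label{eq:recover}
\frac1{n(q-1)}\sum_{j=1}^n\sum_{l=2}^q
\E\big[\mathbf1_{\mathrm{success}}\|\hat g_{jl}-g_j\|^2\big]
\le4\sigma^2\,\E\|g\|^2+\frac{16}{\mu\max\{\rho,A_1\}} .
\end{equation}
\end{lemma}

\begin{proof}
Put $a=s\sqrt{km}/\sigma$ and $\nu=1/\sqrt{2(q-1)}$. Each Worker $l\le k$ has $m$ \emph{score features}, and each Worker $l\ge2$ has $n$ \emph{marker features}. The data set has three parts.
\begin{itemize}
\item \emph{Probes.} The vector $x_j$ has score features $u_{jl}/a$ on Worker $l\le k$, where $u_{jl}$ is row $l$ of $u_j$. It has marker features $\nu\e_j$ on each Worker $l\ge2$. Thus $\|x_j\|^2\le\sigma^2+\frac12$. We include $\omega N$ copies of each of $x_j$ and $-x_j$, all with label $1$.
\item \emph{Anchors.} Anchor $c$ has label $c$, score features $t\e_c/(ak)$ on each Worker $l\le k$, and zero markers. The number $t\in[-t_0,t_0]$ is chosen below, and the norm is at most one. We include $\lfloor N/(2m)\rfloor$ copies of each anchor. Together they form a fraction $\mu'\in[\frac14,\frac12]$ of the data.
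\item The remaining instances are zero vectors with label $1$.
\end{itemize}

We construct a point $W^\circ$ that is nearly stationary. Let $J=I-\mathbf1\mathbf1^\top/m$. Each of the $k$ score blocks of $W^\circ$ is $aJ$. On each Worker $l\ge2$, marker column $j$ is $-\kappa\omega\nu g_j$. Then
\[
W^\circ x_j=Jz_j-\theta g_j .
\]
The function $\Phi$ is invariant under adding multiples of $\mathbf1$, so $\nabla\Phi(W^\circ x_j)=g_j$. The gradient of $f$ in marker column $j$ is therefore $\omega\nu g_j-\lambda\kappa\omega\nu g_j=0$.

Consider the expected gradient in a score block. It commutes with all permutation matrices and has zero column sums, so it is a multiple of $J$. By row symmetry, the multiple is the same in all $k$ blocks. It vanishes exactly when the inner product of the expected gradient with $(aJ,\dots,aJ)$ vanishes, that is, when
\[
n\omega\,\E\langle g,z\rangle+\lambda a^2k(m-1)=\mu'\,t\,\frac{m-1}{e^t+m-1}.
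\]
By~\eqref{eq:cond}, the left side lies in $[-t_0/12,t_0/12]$. For $|t|\le\ln m$, the fraction on the right is at least $1/3$. By continuity, some $t\in[-t_0,t_0]$ gives equality. This $t$ does not depend on the draws $u_j$.

With this choice, $\nabla f(W^\circ)$ is a sum of $n$ independent centered terms. Before centering, term $j$ has norm at most $\omega\sigma\|g_j\|$. Strong convexity gives
\[
\E\|W^\circ-W^*\|^2\le\kappa^2\,\E\|\nabla f(W^\circ)\|^2\le n\kappa^2\omega^2\sigma^2\,\E\|g\|^2 .
\]
On success, we also have $\|\hat W-W^*\|^2\le2\kappa\epsilon$.

Let $\hat g_{jl}$ be marker column $j$ of $\hat W^{(l)}$ divided by $-\kappa\omega\nu$. The left side of~\eqref{eq:recover} is at most
\[
\frac{2\,\E[\mathbf1_{\mathrm{success}}\|\hat W-W^\circ\|^2]}{n\kappa^2\omega^2}
\le4\sigma^2\,\E\|g\|^2+\frac{8\epsilon}{\kappa n\omega^2}.
\]
It remains to use $n\omega\ge\mu/2$ and $\kappa\omega/\epsilon\ge\max\{\rho,A_1\}$.
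\end{proof}

\subsection{Delivering the Probabilities}

\begin{theorem}\label{thm:deliver}
$\Comm=\Omega(qT\min\{C,1+\psi\})$.
\end{theorem}

\begin{proof}
We choose absolute constants in this order: $c_1$ small, $c_2$ small, and $A_1\ge2/c_2$. Let $m$ be the largest even integer not exceeding $\max\{2,c_2\min\{C,\psi\}\}$, and put
\[
s=c_1\min\{1,\ \sqrt\kappa/m,\ \kappa/m^{3/2}\}.
\]
Either $m=2$ or $m\le c_2\psi$. In both cases,
\begin{equation}\label{eq:signal}
\frac m{s^2}=c_1^{-2}\max\Big\{m,\frac{m^3}{\kappa},\frac{m^4}{\kappa^2}\Big\}\le c_1^{-2}c_2\max\{\rho,A_1\}.
\end{equation}

Take $k=1$ and $u=sX$, where $X$ is uniform among the vectors in $\{\pm1\}^m$ with sum zero. For such a vector, $\nabla\Phi(vX)=(2\tanh v)X/m$ for every scalar $v$. The equation $v+2\theta\tanh(v)/m=s$ has a solution $v\in[s/2,s]$. Hence $g=\zeta X$ for a fixed number $\zeta\in[s/(2m),2s/m]$.

We have $|\langle g,z\rangle|\le2s^2$ and $s^2m^2/\kappa\le\min\{c_1^2,c_1s\sqrt m\}$. So~\eqref{eq:cond} holds when $c_1$ is small.

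Worker $l\ge2$ guesses $X_{jc}$ by the sign of entry $c$ of $\hat g_{jl}$. A wrong guess contributes at least $\zeta^2$ to $\|\hat g_{jl}-g_j\|^2$, and $\|g\|^2=m\zeta^2\ge s^2/(4m)$. By~\eqref{eq:recover} and~\eqref{eq:signal}, the error probability averaged over $j,c,l$ is at most
\[
0.1+4\sigma^2+\frac{64c_2}{\mu c_1^2}\le0.105
\]
when $c_2$ is small. Fix the randomness of the protocol so that this remains true.

Each $X_j$ has entropy $\log_2\binom m{m/2}\ge m/2$ bits. The binary entropy of $0.105$ is below $0.485$. By Fano's inequality and concavity, the guesses of Worker $l$ carry at least $0.015\,nm$ bits of information about $(X_1,\dots,X_n)$, on average over $l\ge2$.

The data of these Workers are fixed, so their guesses are functions of the bits on their links. A random binary string with mean length $b$ has entropy at most $2b+1$. The total communication is therefore at least $(q-1)(0.015\,nm-1)/2$, which is $\Omega(qTm)$ for large $\kappa_0$.
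\end{proof}

\subsection{Finding the Dominant Class}

\begin{theorem}\label{thm:search}
$\Comm=\Omega\big(qT\min\{C,\sqrt{\kappa/q}\}/\ln^{3/2}(2C)\big)$.
\end{theorem}

\begin{proof}
For a small absolute constant $c_3$, let
\[
m=\Big\lfloor\frac{c_3\min\{C,\sqrt{\kappa/q}\}}{\sqrt{\ln(200C)}}\Big\rfloor .
\]
If $m$ is below a large absolute constant, the claim follows from Theorem~\ref{thm:deliver}. Assume otherwise, and put $L=\ln(200m)\le9\ln m$. Information is measured in nats.

\emph{The score law.} Draw a hidden index $K$, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,m\}$. Given $K$, the columns of $u$ are independent. Column $K$ is \emph{planted} and the others are \emph{ordinary}. There are two cases.
\begin{itemize}
\item If $q\ge64L$, take $k=q$, $s=\sqrt{L/q}$ and $\beta=4s\le\frac12$. The entries of a column are independent and equal to $\pm s$. Their mean is $0$ in an ordinary column and $\beta s$ in a planted one.
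\item If $q<64L$, take $k=2$ and $s=L$. Every column has an independent uniform selector $B\in\{1,2\}$. In an ordinary column, entry $B$ is uniform on $\{0,s\}$ and the other entry is $0$. A planted column equals $(s,s)$.
\end{itemize}

Given $K\ne0$, with probability at least $0.99$ we have
\begin{equation}\label{eq:gap}
z_K\ge z_c+L\qquad\text{for all }c\ne K .
\end{equation}
This always holds in the second case. In the first, the planted sum has mean $4L$. By Hoeffding's inequality, all sums are within $\sqrt2L$ of their means except with probability $2me^{-L}=0.01$.

In both cases $\E\|z\|_\infty\le6L$, using the sub-Gaussian maximal inequality in the first. Moreover, $s^2k^2m^2\le2c_3^2L\kappa$ and $t_0=\ln m$. The left side of~\eqref{eq:cond} is thus at most $(12\mu+2c_3^2/\sigma^2)L\le L/108$ for small $c_3$, and Lemma~\ref{lem:embed} applies.

\emph{A solution reveals the hidden indices.} Under~\eqref{eq:gap}, entry $K$ of $z-\theta g$ exceeds all others by at least $L-2\ge\ln m+3$. Consequently $g_K\ge0.9$, and $g_c\le0.05$ for $c\ne K$. Any vector within distance $0.4$ of $g$ has its largest entry at $K$.

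For large $A_1$, the right side of~\eqref{eq:recover} is at most $10^{-3}$. Choose a Worker $l$ whose error is at most the average, and let $\hat K_j$ be the position of the largest entry of $\hat g_{jl}$. The protocol succeeds with probability $0.9$ on every input, so Markov's inequality gives
\begin{equation}\label{eq:guess}
\frac1n\sum_j\Pr(\hat K_j=K_j\mid K_j\ne0)\ge1-0.1-0.01-\frac{2\cdot10^{-3}}{0.16}\ge0.85 .
\end{equation}

Fix the randomness of the protocol so that~\eqref{eq:guess} holds. Let $\Pi$ consist of all messages and all guesses $\hat K_j$. If the protocol uses at most $b$ bits, then $H(\Pi)\le b+1+n\ln m$.

Let $\mathbf K$ and $\mathbf B$ collect all hidden indices and selectors; $\mathbf B$ is empty in the first case. Let $Y_{jc}$ be column $c$ of $u_j$. Given $(\mathbf K,\mathbf B)$, all entries of all the $u_j$ are independent. Therefore
\begin{equation}\label{eq:sum}
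\sum_{j,c}I(Y_{jc};\Pi\mid\mathbf K_{-j},\mathbf B,K_j=0)
\le2\sum_{j,c}I(Y_{jc};\Pi\mid\mathbf K,\mathbf B)\le2H(\Pi).
\end{equation}

\emph{One column.} Fix $(j,c)$, the indices $\mathbf K_{-j}$, and all selectors except $B_{jc}$. Let $P_0$ and $P_1$ be the laws of $\Pi$ when $K_j=0$ and $K_j=c$. These two experiments differ only in the column $Y=Y_{jc}$. The remaining entries are independent and act as private randomness. By the rectangle property of protocols,
\begin{equation}\label{eq:rect}
\Pr(\Pi=v\mid Y=y)=\prod_{l=1}^kF_l(v,y_l)
\end{equation}
for some nonnegative functions $F_l$. Write $I_0=I(Y;\Pi\mid B_{jc},K_j=0)$. We claim that
\begin{equation}\label{eq:tv}
\mathrm{TV}(P_0,P_1)^2\le\iota I_0 ,
\end{equation}
with $\iota=\beta^2$ in the first case and $\iota=24$ in the second.

In the first case, let $M_l=\E[Y_l/s\mid\Pi,K_j=0]$. By~\eqref{eq:rect}, the entries of $Y$ remain independent given $\Pi$. Hence $dP_1/dP_0=\prod_l(1+\beta M_l)$. We have $\E_{P_0}M_l=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$. Thus
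\[
\mathrm{KL}(P_0\|P_1)\le\beta^2\sum_l\E_{P_0}M_l^2\le2\beta^2\sum_lI(Y_l;\Pi\mid K_j=0)\le2\beta^2I_0 .
\]
The middle step is Pinsker's inequality for one bit. Applying Pinsker's inequality again gives~\eqref{eq:tv}.

In the second case, let $Q_{00},Q_{01},Q_{10},Q_{11}$ be the laws of $\Pi$ for the four values of $Y/s$. Let $d_H(P,Q)^2=1-\sum\sqrt{PQ}$ define the Hellinger distance, and put $d_1=d_H(Q_{00},Q_{10})$ and $d_2=d_H(Q_{00},Q_{01})$. By~\eqref{eq:rect},
\[
d_H(Q_{00},Q_{11})=d_H(Q_{01},Q_{10})\le d_1+d_2 .
\]
Here $P_0=\frac12Q_{00}+\frac14Q_{01}+\frac14Q_{10}$ and $P_1=Q_{11}$. Since $\mathrm{TV}\le\sqrt2\,d_H$, we get $\mathrm{TV}(P_0,P_1)\le2(d_1+d_2)$. When a uniform bit selects between laws $P$ and $Q$, its mutual information with the outcome is at least $d_H(P,Q)^2\ln2$~\cite{bjks}. So $I_0\ge\frac{\ln2}2(d_1^2+d_2^2)$, and~\eqref{eq:tv} follows.

\emph{Summing over columns.} The probabilities of $\hat K_j=c$ under $P_1$ and $P_0$ differ by at most $\mathrm{TV}(P_0,P_1)$. Average over the conditioning, over $c$ and over $j$. By~\eqref{eq:guess}, \eqref{eq:sum}, \eqref{eq:tv} and Jensen's inequality,
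\[
0.85\le\frac1m+\sqrt{\frac{2\iota H(\Pi)}{nm}} .
\]
Thus $H(\Pi)\ge nm/(8\iota)$. Because $\iota\le24$ and $m$ is large, $b\ge nm/(16\iota)$. In both cases $1/\iota=\Omega(q/L)$. We conclude that $b=\Omega(qTm/L)$, which is the claimed bound.
\end{proof}

Since $\Ce\le\min\{C,\sqrt{\kappa/q}\}+\min\{C,\psi\}$, Theorems~\ref{thm:deliver} and~\ref{thm:search} give the lower bound of Theorem~\ref{thm:main}.

\section{Conclusion}

The direct extension of feature-distributed learning to many classes pays for every class at every step. For softmax regression on normalized data with $q\le\kappa\le N$, we have shown that the optimal cost is governed instead by $\Ce$, and that FD-Softmax attains it up to logarithmic factors. Our analysis leaves open the weakly regularized case $\kappa>N$, and nonsmooth losses such as that of the multi-class SVM.

\end{document}
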